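\documentclass[11pt,oneside,leqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Obs}{\mathcal{O}}

\begin{document}
\title[Order of accuracy and uniform null controllability]{Order of accuracy and uniform null controllability of discrete heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We discretize the constant-coefficient heat equation in the unit cube of $\R^d$ by the centered scheme of order $2m$ on a uniform mesh of size $h$, with odd reflection at the boundary. In time we use the implicit Euler method, with a number of steps at least a large multiple of $1/h$. We prove that this system is exactly null controllable from every nonempty open set, uniformly on all sufficiently fine meshes, if and only if $m\geq d$. The cost in time $T$ is then at most $Ce^{C/T}$. In the borderline case $m=d-1$, and for fixed $T$, the property holds along the meshes for which $d$ does not divide $2/h$ and fails along the others. In the same setting, it holds in every dimension for multilinear finite elements with consistent mass and for the compact fourth-order scheme. The proofs combine an interpolation theorem near algebraic subsets of the torus with a positivity property of de la Vall\'ee Poussin kernels.
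\end{abstract}
\maketitle

\section{Introduction}
Let $d\geq1$, $T>0$ and $\Omega:=(0,1)^d$, and let $\omega\subset\Omega$ be open and nonempty. We are interested in the controlled heat equation
\begin{equation}\label{eq:heat}
\begin{cases}
\partial_ty-\Delta y=1_\omega v&\text{in }\Omega\times(0,T),\\
y=0&\text{on }\partial\Omega\times(0,T),\\
y(0)=y_0&\text{in }\Omega.
\end{cases}
\end{equation}
By the theorems of Lebeau--Robbiano \cite{LR} and Fursikov--Imanuvilov \cite{FI}, every $y_0\in L^2(\Omega)$ can be steered to $y(T)=0$, however small $\omega$ and $T$ are. Moreover, $v$ can be taken with $L^2$ norm at most $Ce^{C/T}\|y_0\|_{L^2}$.

One would like a numerical scheme with the same property and with constants independent of the mesh. Uniform exact results are available in dimension one \cite{LZ,ABM}. In dimension two, an example of Kavian reported in \cite{Z05,Z06} rules them out for the five-point Laplacian. The mesh function equal to $(-1)^j$ at the diagonal node $(jh,jh)$, and to zero elsewhere, is an eigenfunction. No control supported away from the diagonal can act on it.

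The multidimensional theory has therefore been built on a weaker goal, $\phi$-null controllability, in which bounded controls bring the state to a size $\sqrt{\phi(h)}$ that tends to zero with $h$; see \cite{LT} and the survey \cite{B}. Exponentially small targets were obtained in \cite{BHLR10,BLR} for semi-discrete schemes, in \cite{BHLR11,GH} for fully discrete ones, and in \cite{BJW} on the whole lattice. P\'erez \cite{P} adapted Kavian's example to the fully discrete setting and developed the calculus of Carleman weights for difference operators of arbitrary order and dimension. He deduced $\phi$-null controllability of the second-order scheme in any dimension, with variable coefficients and potentials. More recently, L\"u and Wang \cite{LW} reached targets of size $\exp(-c\min\{h^{-4/5},\Delta t^{-2/5}\})$ for finite differences and $P_1$ finite elements. All of these results allow a nonzero final state.

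The presence in \cite{P} of both the counterexample and operators of arbitrary order suggests a question: does the obstruction survive when the order of the scheme is raised? We answer it for \eqref{eq:heat}. The obstruction disappears on all fine meshes precisely when the order is at least twice the dimension.

\subsection{Discrete setting and main results}
Let $h=1/M$ with $M\in\mathbb N$, and let $\mathcal M:=\Omega\cap h\Z^d$. For a function $u$ on $\mathcal M$ we put
\[
\|u\|^2:=h^d\sum_{x\in\mathcal M}|u(x)|^2,\qquad \|u\|_\omega^2:=h^d\sum_{x\in\mathcal M\cap\omega}|u(x)|^2 .
\]
We extend $u$ to $h\Z^d$ as a function that is odd and $2$-periodic in each variable. This imposes the Dirichlet condition and supplies the exterior values needed by wide stencils. With $D_i^2u:=h^{-2}(u(\cdot+he_i)-2u+u(\cdot-he_i))$, the centered approximation of $-\Delta$ of order $2m$ is
\begin{equation}\label{eq:centered}
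\mathcal A_h:=\sum_{i=1}^d\sum_{j=1}^m\frac{2h^{2j-2}}{j^2\binom{2j}{j}}(-D_i^2)^j .
\end{equation}
For $m=1$ this is the usual $(2d+1)$-point operator. For $m=2$ its stencil in each direction is $(1,-16,30,-16,1)/(12h^2)$. Given $N\in\mathbb N$ and $\Delta t:=T/N$, the controlled system is
\begin{equation}\label{eq:controlled}
\frac{y^n-y^{n-1}}{\Delta t}+\mathcal A_hy^n=1_\omega v^n\quad\text{in }\mathcal M,\quad 1\leq n\leq N,\qquad y^0=y_0.
\end{equation}
We look for controls such that
\begin{equation}\label{eq:goal}
y^N=0\qquad\text{and}\qquad\Big(\Delta t\sum_{n=1}^N\|v^n\|_\omega^2\Big)^{1/2}\leq Ce^{C/T}\|y_0\|.
\end{equation}

\begin{theorem}\label{thm:main}
Let $d,m\geq1$ and let $\mathcal A_h$ be given by \eqref{eq:centered}.
\begin{enumerate}
\item[(i)] Suppose that $m\geq d$. For every nonempty open set $\omega\subset\Omega$ there are $C,C_0,h_0>0$, depending only on $d,m,\omega$, with the following property. If $T>0$, $h\leq h_0$ and $N\geq C_0/h$, then every $y_0$ admits a control satisfying \eqref{eq:goal}.
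\item[(ii)] Suppose that $m<d$, and let $\overline\omega$ be disjoint from the hyperplanes $\pm x_1\pm\dots\pm x_{m+1}\in2\Z$. If $M$ is large and $m+1$ divides $2M$, then $\mathcal A_h$ has an eigenfunction that vanishes on $\mathcal M\cap\omega$. For such $M$, system \eqref{eq:controlled} is not null controllable for any $T$ and $N$.
\end{enumerate}
\end{theorem}

Just below the threshold, the divisibility condition in (ii) is exactly what decides the matter.

\begin{theorem}\label{thm:border}
Let $d\geq3$ and $m=d-1$. Along the meshes for which $d$ does not divide $2M$, the conclusion of Theorem \ref{thm:main}(i) holds, with $h_0$ now depending also on $T$.
\end{theorem}

Together, the two theorems settle all centered schemes in dimensions two and three. In the square, every order $2m\geq4$ gives uniform null controllability from any open set. In the cube, this is true for $2m\geq6$ and false for $2m=2$. For $2m=4$ it is true on the meshes with $3\nmid M$ and false on the others.

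Theorem \ref{thm:main}(i) rests on a criterion for general stencils. Let $\T^d:=(\R/2\pi\Z)^d$. We call $P:\T^d\to\R$ an \emph{admissible symbol} if
\begin{itemize}
\item $P$ is a quotient of real trigonometric polynomials with nonvanishing denominator;
\item $P$ is even in each variable, and $P(\xi)\geq c|\xi|^2$ on $[-\pi,\pi]^d$ for some $c>0$.
\end{itemize}
Let $\Lambda_M\subset\T^d$ be the set of points with coordinates in $\frac\pi M\Z$. Every extended mesh function has an expansion
\[
u(h\alpha)=\sum_{\xi\in\Lambda_M}\hat u(\xi)e^{\ii\alpha\cdot\xi}\quad(\alpha\in\Z^d),\qquad \|u\|^2=\sum_{\xi\in\Lambda_M}|\hat u(\xi)|^2 .
\]
The operator $\mathcal A_h$ with symbol $P$ multiplies $\hat u(\xi)$ by $h^{-2}P(\xi)$. A \emph{circle} is a set $\{\xi+\theta k\,;\,\theta\in\R\}\subset\T^d$ with $k\in\Z^d\setminus\{0\}$. We call it \emph{flat} if $P$ is constant on it.

\begin{theorem}\label{thm:criterion}
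Let $P$ be an admissible symbol without flat circles. Then the conclusion of Theorem \ref{thm:main}(i) holds for the operator with symbol $P$, with constants depending only on $P$ and $\omega$.
\end{theorem}

Two other classical schemes satisfy this criterion regardless of the dimension.

\begin{corollary}\label{cor:fem}
For every $d\geq1$, the conclusion of Theorem \ref{thm:main}(i) holds for the compact fourth-order operator $\mathcal A_h=-\sum_i(I+\frac{h^2}{12}D_i^2)^{-1}D_i^2$. It also holds, with the norms of $L^2(\Omega)$ and $L^2(\omega)$, for the Galerkin scheme
\[
\int_\Omega\frac{y^n-y^{n-1}}{\Delta t}\,w+\int_\Omega\nabla y^n\cdot\nabla w=\int_\omega v^nw\qquad\forall w\in\mathcal V_h,
\]
where $y^n$ belongs to the space $\mathcal V_h\subset H^1_0(\Omega)$ of piecewise multilinear functions on the uniform mesh.
\end{corollary}

System \eqref{eq:controlled} will be studied through its adjoint, with time reversed:
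\begin{equation}\label{eq:adjoint}
q^n=(I+\Delta t\,\mathcal A_h)^{-n}q^0,\qquad \Obs(q)^2:=\Delta t\sum_{n=1}^N\|q^n\|_\omega^2 .
\end{equation}
Since $\mathcal A_h$ is symmetric,
\[
\langle y^N,q^0\rangle=\langle y_0,q^N\rangle+\Delta t\sum_{n=1}^N\langle1_\omega v^n,q^{N+1-n}\rangle.
\]
By the usual duality argument, \eqref{eq:goal} can be achieved for every $y_0$ if and only if
\begin{equation}\label{eq:obs}
\|q^N\|\leq Ce^{C/T}\Obs(q)\qquad\text{for every }q^0 .
\end{equation}

\begin{remark}
The condition $N\geq C_0/h$ reads $\Delta t\leq Th/C_0$. For \eqref{eq:centered}, a condition of this order is necessary unless $\omega$ is dense. Indeed, let $x$ be a node at distance greater than $mNh$ from $\omega$, and let $q^N$ be supported at $x$. Then every $q^n=(I+\Delta t\mathcal A_h)^{N-n}q^N$ vanishes on $\omega$. On the other hand, $N$ has no upper bound. Letting $N\to\infty$ in \eqref{eq:obs} gives the same positive results for the semi-discrete system $y'+\mathcal A_hy=1_\omega v$.
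\end{remark}

Several of our tools have classical origins. Treating unions of frequency sets by products, and adding one frequency at a time, are devices of Kahane \cite{K} and Haraux \cite{H}; see also Jaffard's work on plates \cite{J}. The exclusion of circles resembles the exclusion of lines in Cohen's uncertainty principle for discrete Cantor sets \cite{C}. Low frequencies are handled by the Lebeau--Robbiano method, as in \cite{BHLR10,BHLR11}, in the direct form of Miller \cite{Mi}. Proposition \ref{prop:flat} extends the Fej\'er kernel method for power sums \cite[Chapter 5]{Mo} to sums of kernels with different dilations.

The paper is arranged as follows. Section \ref{sec:interp} proves the interpolation theorem. Section \ref{sec:symbols} studies the flat circles of the schemes above and proves Theorem \ref{thm:main}(ii). Section \ref{sec:obs} establishes \eqref{eq:obs}, and Section \ref{sec:concl} lists open questions. The positivity lemma used in Section \ref{sec:symbols} is proved in Section \ref{sec:positivity}, and Theorem \ref{thm:border} in Section \ref{sec:border}.

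\section{Interpolation near algebraic sets}\label{sec:interp}
To recover a Fourier coefficient of $u$ from its values in a small cube, we need a trigonometric polynomial of small degree that singles out one frequency. We allow an extra variable $t$, which will later represent the time evolution.

We say that
\[
f(\xi,t)=\sum_{|\alpha|_\infty\leq r}\ \sum_{0\leq j\leq s}f_{\alpha,j}\,e^{\ii\alpha\cdot\xi}t^j
\]
has \emph{type} $(r,s,K)$ if $\sum|f_{\alpha,j}|\leq K$. Under multiplication, the parameters $r$ and $s$ add and the parameters $K$ multiply. Given $G:\Lambda_M\to\R$, we write $f[\xi]:=f(\xi,G(\xi))$. A set $S\subset\Lambda_M$ is \emph{$(r,s,K)$-removable} if, for every $\eta\in\Lambda_M$, some $f$ of type $(r,s,K)$ satisfies
\[
f[\eta]=1,\qquad f[\xi]=0\quad\text{for all }\xi\in S\setminus\{\eta\}.
\]
For $s=0$ this notion does not involve $G$. Subsets of removable sets are removable.

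Distinct $2M$-th roots of unity are at distance at least $2/M$. Hence, if $\xi,\eta\in\Lambda_M$ differ in the $i$-th coordinate, the polynomial
\begin{equation}\label{eq:linear}
\ell_{\xi,\eta}(\zeta):=\frac{e^{\ii\zeta_i}-e^{\ii\eta_i}}{e^{\ii\xi_i}-e^{\ii\eta_i}}
\end{equation}
has type $(1,0,M)$. It equals $1$ at $\xi$ and $0$ at $\eta$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $S_i$ is $(r_i,s_i,K_i)$-removable for $i=1,2$, then $S_1\cup S_2$ is $(r_1+r_2,s_1+s_2,K_1K_2)$-removable.
\item[(b)] Suppose that for each $\eta\in S$ there is $g_\eta$ of type $(r,s,K)$ with
\[
g_\eta[\eta]=1,\qquad\sum_{\xi\in S\setminus\{\eta\}}|g_\eta[\xi]|\leq\frac12 .
\]
Then $S$ is $(r+1,s,1+(2M)^{d+1}K)$-removable.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), multiply the two polynomials. In (b), the matrix $(g_\eta[\xi])_{\eta,\xi\in S}$ is invertible by a Neumann series, and the rows of its inverse have $\ell^1$ norm at most $2$. Linear combinations of the $g_\eta$ therefore give polynomials $f_\eta$ of type $(r,s,2K)$ with $f_\eta[\xi]=\delta_{\eta\xi}$ for $\eta,\xi\in S$. For $\eta\notin S$, take $1-\sum_{\xi\in S}\ell_{\xi,\eta}f_\xi$.
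\end{proof}

We call a compact set $X\subset\T^d$ \emph{thin} if, for every $\varepsilon>0$, there are an open set $U\supset X$ and $C>0$ such that $U\cap\Lambda_M$ is $(\varepsilon M,0,e^{CM})$-removable for all large $M$. Note that $U$ is independent of $M$. By Lemma \ref{lem:basic}(a), finite unions of thin sets are thin. An \emph{algebraic set} is the common zero set in $\T^d$ of a family of real trigonometric polynomials.

\begin{theorem}\label{thm:thin}
Let $Z\subset\T^d$ be algebraic and let $X\subset Z$ be compact. If $X$ meets no circle contained in $Z$, then $X$ is thin.
\end{theorem}
\begin{proof}
The ring of real trigonometric polynomials is Noetherian, so decreasing sequences of algebraic sets stabilize. By Noetherian induction, we may assume the theorem for all proper algebraic subsets of $Z$. We may also assume $X\neq\emptyset$.

\emph{Step 1: the exceptional points.} Let $F_1,\dots,F_p$ generate the ideal of all real trigonometric polynomials vanishing on $Z$. For $k\in\Z^d\setminus\{0\}$ set
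\[
Z_k:=\{\xi\in Z\,;\,k\cdot\nabla F_j(\xi)=0\text{ for }1\leq j\leq p\}.
\]
Suppose that $Z_k=Z$. Then each $k\cdot\nabla F_j$ lies in the ideal, so $\theta\mapsto(F_j(\xi+\theta k))_j$ solves a linear homogeneous differential system. For $\xi\in X$ this function vanishes at $\theta=0$, and hence identically. This gives a circle in $Z$ through $\xi$, contrary to the hypothesis. Thus $Z_k\neq Z$, and $X\cap Z_k$ is thin by induction.

\emph{Step 2: distant frequencies.} Fix $\varepsilon>0$, put $r_0:=\lfloor\varepsilon M/4\rfloor$, and let
\[
H(\xi):=\prod_{i=1}^d\Big|\frac1{r_0}\sum_{j=0}^{r_0-1}e^{\ii j\xi_i}\Big|^2 .
\]
Then $H$ has type $(\varepsilon M/4,0,1)$ and $H(0)=1$. For large $M$ and $|k|_\infty\leq M$,
\[
0\leq H(\pi k/M)\leq\prod_{i=1}^d\min\{1,64(\varepsilon k_i)^{-2}\}.
\]
The right-hand side is summable over $\Z^d$. We can thus fix $R$, independent of $M$, such that
\begin{equation}\label{eq:far}
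\sum_{R<|k|_\infty\leq M}H(\pi k/M)\leq\frac14 .
\end{equation}
By Step 1, the union of the sets $X\cap Z_k$ with $0<|k|_\infty\leq R$ is thin. Choose an open neighborhood $U'$ of this union such that $U'\cap\Lambda_M$ is $(\varepsilon M/4,0,e^{CM})$-removable for large $M$.

\emph{Step 3: nearby frequencies.} The set $X\setminus U'$ is compact. Hence it has an open neighborhood $W$ on which, for some $c>0$,
\[
\max_j|k\cdot\nabla F_j|>c\qquad\text{whenever }0<|k|_\infty\leq R .
\]
For such $k$, for $\eta\in W$ and for large $M$, Taylor's formula gives
\begin{equation}\label{eq:gap}
\max_j|F_j(\eta+\pi k/M)-F_j(\eta)|\geq c/M .
\end{equation}
Choose an odd integer $r$ with $r\sum_j\deg F_j\leq\varepsilon M/4$ and $r\geq\varepsilon_1M$, where $\varepsilon_1>0$ is independent of $M$. Let
\[
\Psi(z):=\frac{\sin(r\arcsin z)}{rz}.
\]
Up to sign, the numerator is a Chebyshev polynomial. So $\Psi$ is a polynomial of degree $r-1$, and the absolute values of its coefficients sum to at most $3^r$. Moreover, $\Psi(0)=1$ and $|\Psi(z)|\leq\min\{1,(r|z|)^{-1}\}$ on $[-1,1]$.

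For $\delta>0$ let $U'':=W\cap\{\max_j|F_j|<\delta\}$, an open neighborhood of $X\setminus U'$. For $\eta\in U''\cap\Lambda_M$ define
\[
g_\eta(\xi):=H(\xi-\eta)\prod_{j=1}^p\Psi\Big(\frac{F_j(\xi)-F_j(\eta)}{2\delta}\Big).
\]
This polynomial has type $(\varepsilon M/2,0,e^{C_\delta M})$, and $g_\eta(\eta)=1$. For $\xi\in U''$ all the arguments of $\Psi$ lie in $[-1,1]$. Thus \eqref{eq:far} and \eqref{eq:gap} yield
\[
\sum_{\xi\in U''\cap\Lambda_M,\ \xi\neq\eta}|g_\eta(\xi)|\leq\frac14+(2R+1)^d\frac{2\delta}{c\,\varepsilon_1}.
\]
Fix $\delta$ so small that the right-hand side is at most $1/2$. By the two parts of Lemma \ref{lem:basic}, $(U'\cup U'')\cap\Lambda_M$ is $(\varepsilon M,0,e^{CM})$-removable for large $M$.
\end{proof}

\section{Flat circles of the discrete symbols}\label{sec:symbols}
The symbol of \eqref{eq:centered} is
\[
P_m(\xi)=\sum_{i=1}^dp_m(\xi_i),\qquad p_m(\theta):=\sum_{j=1}^m\frac{2}{j^2\binom{2j}j}\Big(2\sin\frac\theta2\Big)^{2j}.
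\]
It is admissible, since $p_m\geq p_1$. The order of the scheme is expressed by $p_m(\theta)=\theta^2+O(\theta^{2m+2})$, which comes from the power series of $\arcsin^2$.

Consider the de la Vall\'ee Poussin kernel
\[
V_m(\theta):=\frac{4^m}{\binom{2m}m}\cos^{2m}\frac\theta2=\sum_{|j|\leq m}b_m(j)e^{\ii j\theta},
\]
whose coefficients are the values at the integers of the entire function
\begin{equation}\label{eq:b}
b_m(x):=\frac{(m!)^2}{\Gamma(m+1-x)\Gamma(m+1+x)}=\prod_{j>m}\Big(1-\frac{x^2}{j^2}\Big).
\end{equation}
The trigonometric polynomial $2-p_m''$ has degree $m$, mean value $2$, and a zero of order $2m$ at the origin. These properties determine it:
\begin{equation}\label{eq:second}
2-p_m''(\theta)=2V_m(\theta+\pi).
\end{equation}
A flat circle therefore produces a constant sum of dilated and translated copies of $V_m$. We shall show that such a sum has at least $m+1$ terms.

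A finitely supported sequence $(\lambda_l)_{l\in\Z}$ is \emph{positive definite} if $\sum_l\lambda_le^{\ii l\theta}\geq0$ for all real $\theta$. This property is preserved by termwise products and by passing to $(\lambda_{nl})_{l\in\Z}$. The next lemma compares two dilations of $V_m$. Its proof is given in Section \ref{sec:positivity}.

\begin{lemma}\label{lem:positive}
Let $1\leq n<n'$ be integers. The sequence equal to $b_m(n'l)/b_m(nl)$ for $n'|l|\leq m$, and to zero otherwise, is positive definite.
\end{lemma}

\begin{proposition}\label{prop:flat}
If $P_m$ is constant on the circle $\{\xi+\theta k\}$, then
\begin{equation}\label{eq:flat}
\sum_{i=1}^dk_i^2\geq(m+1)\max_ik_i^2 .
\end{equation}
In particular, $P_m$ has no flat circle when $m\geq d$.
\end{proposition}
\begin{proof}
By permuting and reflecting coordinates, we may assume $k_1\geq\dots\geq k_d\geq0$. Differentiate twice along the circle, use \eqref{eq:second}, and translate $\theta$. This gives real numbers $\varphi_i$, with $\varphi_1=0$, such that
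\begin{equation}\label{eq:sumV}
\sum_{k_i>0}k_i^2\,V_m(k_i\theta+\varphi_i)=\sum_{i=1}^dk_i^2\qquad\text{for all }\theta\in\R .
\end{equation}
Define a linear functional $\mathcal L$ on trigonometric polynomials by
\[
\mathcal L(e^{\ii jk_1\theta}):=\frac1{b_m(j)}\Big(1-\frac{|j|}{m+1}\Big)\qquad(|j|\leq m),
\]
and by $\mathcal L(e^{\ii\nu\theta}):=0$ for all other integers $\nu$. Then $\mathcal L(1)=1$ and $\mathcal L(V_m(k_1\theta))=m+1$.

For $k_i>0$, write $k_i/k_1=n/n'$ in lowest terms, so that $n\leq n'$. The equality $j'k_i=jk_1$ holds exactly when $(j',j)=(n'l,nl)$ for some $l\in\Z$. Hence
\[
\mathcal L\big(V_m(k_i\theta+\varphi_i)\big)=\sum_{n'|l|\leq m}\Big(1-\frac{n|l|}{m+1}\Big)\frac{b_m(n'l)}{b_m(nl)}\,e^{\ii ln'\varphi_i}.
\]
The Fej\'er sequence $(1-|l|/(m+1))_+$ is positive definite. So this sum is nonnegative when $n=n'=1$, and by Lemma \ref{lem:positive} it is also nonnegative when $n<n'$. Applying $\mathcal L$ to \eqref{eq:sumV} and keeping only the term $i=1$ on the left gives \eqref{eq:flat}. Finally, \eqref{eq:flat} implies $d\geq m+1$.
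\end{proof}

For the schemes of Corollary \ref{cor:fem}, flat circles are excluded by the poles of the symbol.

\begin{lemma}\label{lem:rational}
Let $0<\beta<1/4$ and $g:=p_1/(1-\beta p_1)$. For every $d$, the symbol $\sum_ig(\xi_i)$ is admissible and has no flat circle.
\end{lemma}
\begin{proof}
Admissibility follows from $0\leq p_1\leq4$ and $g\geq p_1$. In the upper half-plane, $g$ has only the simple poles $\pi+\ii\tau+2\pi\Z$, where $\cosh\tau=(1-2\beta)/(2\beta)$. They all have the same residue $\rho\neq0$. Given a circle $\{\xi+\theta k\}$, we may assume $k_i\geq0$. For $k_i>0$, every pole of $\theta\mapsto g(\xi_i+k_i\theta)$ in the upper half-plane has residue $\rho/k_i$. These residues cannot cancel, so the sum over $i$ is not constant.
\end{proof}

When $m<d$, regular polygons give flat circles, and these give unobservable eigenfunctions.

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
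Let $r:=m+1$ divide $2M$, with $M>r$. The angles $\varphi_j:=2\pi j/r$ then belong to $\frac\pi M\Z$. Define
\[
w(h\alpha):=\frac1{2M}\sum_{\theta}e^{-\ii r\theta}\prod_{j=1}^r\sin\big(\alpha_j(\theta+\varphi_j)\big)\prod_{j=r+1}^d\sin\frac{\pi\alpha_j}M,
\]
where $\theta$ runs over $\frac\pi M\Z$ modulo $2\pi$. Since $p_m$ has degree less than $r$, the sum $\sum_{j=1}^rp_m(\theta+\varphi_j)$ is independent of $\theta$. Thus all terms lie in one eigenspace of $\mathcal A_h$.

Expanding the sines shows that $w(h\alpha)=0$ unless $\pm\alpha_1\pm\dots\pm\alpha_r\equiv r\pmod{2M}$ for some choice of signs. At $\alpha=(1,\dots,1)$ exactly one choice works, so $w\neq0$. The support of $w$ lies within distance $rh$ of the hyperplanes in the statement, and hence misses $\omega$ for small $h$. The real or the imaginary part of $w$ is the required eigenfunction. Taken as $q^0$, it gives $\Obs(q)=0$ and $q^N\neq0$.
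\end{proof}

\section{Observability estimate}\label{sec:obs}
In this section $P$ is an admissible symbol and $q$ solves \eqref{eq:adjoint}. In particular, $\|q^n\|$ is nonincreasing. We put $N_1:=\lceil N/2\rceil$. We also fix $\varepsilon>0$ such that, for every large $M$, there is $\alpha^0\in\Z^d$ with
\begin{equation}\label{eq:cube}
h(\alpha^0+\alpha)\in\omega\qquad\text{for }|\alpha|_\infty\leq\varepsilon M .
\end{equation}
We first prove an exact observability inequality whose constant grows exponentially in $M$. We then use dissipation to make the constant uniform.

\subsection{An estimate without remainder}
Let $B:=\max_{\T^d}Pe^P$. We denote by $\mathcal G_M$ the class of functions $G:\Lambda_M\to[0,B]$ such that
\[
|G(\xi)-G(\eta)|\geq|P(\xi)-P(\eta)|\qquad\text{for all }\xi,\eta\in\Lambda_M .
\]

\begin{proposition}\label{prop:separation}
Let $Y\subset\T^d$ be a compact set that meets no flat circle, and let $\varepsilon'>0$. There is $C>0$ such that, for large $M$ and every $G\in\mathcal G_M$, the set $Y\cap\Lambda_M$ is $(\varepsilon'M,CM,e^{CM})$-removable.
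\end{proposition}
\begin{proof}
The level sets of $P$ are algebraic. By Theorem \ref{thm:thin}, each set $Y\cap\{P=E\}$ has an open neighborhood $U_E$ such that $U_E\cap\Lambda_M$ is $(\varepsilon'M/2,0,e^{C_EM})$-removable for large $M$. By compactness, $Y\cap\{|P-E|\leq2\delta_E\}\subset U_E$ for some $\delta_E>0$. Cover $P(Y)$ by finitely many intervals $(E-\delta_E,E+\delta_E)$.

We obtain $\delta\in(0,B)$ and $C>0$ with the following property. For large $M$ and each $\eta\in Y\cap\Lambda_M$, some $f_\eta$ of type $(\varepsilon'M/2,0,e^{CM})$ equals $1$ at $\eta$ and vanishes at all other $\xi\in Y\cap\Lambda_M$ with $|P(\xi)-P(\eta)|\leq\delta$. For an integer $J$, put
\[
g_\eta(\xi,t):=f_\eta(\xi)\Big(1-\frac{(t-G(\eta))^2}{B^2}\Big)^{JM}.
\]
Then $g_\eta[\eta]=1$, and $|g_\eta[\xi]|\leq e^{CM}(1-\delta^2/B^2)^{JM}$ at the other points of $Y\cap\Lambda_M$. For $J$ large and independent of $M$, this is at most $\frac12(2M)^{-d}$. Lemma \ref{lem:basic}(b) concludes the proof.
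\end{proof}

\begin{lemma}\label{lem:exact}
Let $J\in\mathbb N$ and let $M$ be large. Suppose that $\Lambda_M$ is $(\varepsilon M,JM,\mathcal K)$-removable for every $G\in\mathcal G_M$. If $N\geq4JM$, then
\[
\|q^{N_1}\|\leq\mathcal K\,e^{C(M+1/T)}\Obs(q),
\]
where $C$ depends only on $J$ and $d$.
\end{lemma}
\begin{proof}
Put $s:=JM$ and $\sigma:=\Delta t/h^2$, and let
\[
\kappa:=\min\{\lfloor N/(4s)\rfloor,\lceil1/\sigma\rceil\}\geq1,\qquad G:=\frac{(1+\sigma P)^\kappa-1}{\kappa\sigma}.
\]
Since $(\kappa-1)\sigma\leq1$, the derivative of $G$ with respect to $P$ lies between $1$ and $e^P$. Hence $G\in\mathcal G_M$. Since $N\sigma=TM^2$, we also have $\kappa\sigma\geq\min\{TM/(8J),1\}$. Therefore
\begin{equation}\label{eq:power}
\max\{1,2/(\kappa\sigma)\}^s\leq2^s\Big(1+\frac{8J}{TM}\Big)^s\leq e^{C(M+1/T)}.
\end{equation}

Let $\mathbf G$ be the operator that multiplies $\hat u$ by $G$. For $\eta\in\Lambda_M$, let $f$ be the polynomial given by removability. Then
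\[
\hat u(\eta)e^{\ii\alpha^0\cdot\eta}=\sum_{\xi\in\Lambda_M}f[\xi]\,\hat u(\xi)e^{\ii\alpha^0\cdot\xi}=\sum_{\alpha,j}f_{\alpha,j}\,(\mathbf G^ju)\big(h(\alpha^0+\alpha)\big).
\]
By \eqref{eq:cube}, all the nodes on the right lie in $\omega$. Summing the squares over $\eta$ gives
\[
\|u\|\leq(2M)^d\,\mathcal K\max_{0\leq j\leq s}\|\mathbf G^ju\|_\omega .
\]
We apply this to $u=q^n$ with $N/4<n\leq N_1$, so that $n-s\kappa\geq1$. By \eqref{eq:adjoint}, $\mathbf Gq^n=(q^{n-\kappa}-q^n)/(\kappa\sigma)$. Together with \eqref{eq:power}, this yields
\[
\|q^{N_1}\|^2\leq\|q^n\|^2\leq\mathcal K^2e^{C(M+1/T)}\sum_{j=0}^s\|q^{n-j\kappa}\|_\omega^2 .
\]
There are at least $N/4$ such values of $n$. Multiplying by $\Delta t$ and summing over them gives
\[
\tfrac T4\|q^{N_1}\|^2\leq(s+1)\mathcal K^2e^{C(M+1/T)}\Obs(q)^2,
\]
and the lemma follows.
\end{proof}

\subsection{An estimate with a uniform constant}
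The next two lemmas follow the Lebeau--Robbiano method. We include their proofs because we need time steps as large as a multiple of $h$.

\begin{lemma}\label{lem:spectral}
There is $C>0$ with the following property for large $M$. If $\nu$ is an integer with $1\leq\nu\leq\varepsilon M$, and $\hat u$ is supported in $[-\pi\nu/M,\pi\nu/M]^d$, then $\|u\|\leq e^{C\nu}\|u\|_\omega$.
\end{lemma}
\begin{proof}
Arguing one variable at a time in the cube \eqref{eq:cube}, we may assume $d=1$. Then $u(h\alpha)=z^{-\nu}Q(z)$, where $z=e^{\ii\pi\alpha/M}$ and $\deg Q\leq2\nu$. The interval \eqref{eq:cube} contains $p\geq cM/\nu$ disjoint arithmetic progressions of step $p$ and length $2\nu+1$. The points $z_0,\dots,z_{2\nu}$ corresponding to one progression satisfy
\[
\prod_{l\neq j}|z_j-z_l|\geq(c/\nu)^{2\nu}\,j!\,(2\nu-j)!\geq e^{-C\nu}.
\]
Lagrange interpolation gives $\sum|\hat u|^2\leq e^{C\nu}\sum_j|Q(z_j)|^2$. It remains to average over the progressions and to use $1/p\leq C\nu h$.
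\end{proof}

\begin{lemma}\label{lem:relaxed}
There is $c>0$ such that, for every $A\geq1$, the following holds with some $C_A>0$. If $M\geq C_A(1+1/T)$ and $N\geq C_AM$, then
\[
\|q^N\|\leq C_Ae^{C_A/T}\Obs(q)+e^{-AM}\Big(1+\frac{cTM^2}N\Big)^{-N/16}\|q^{N_1}\| .
\]
\end{lemma}
\begin{proof}
Fix $c_0\in(0,1]$ such that $h^{-2}P\geq c_0\nu^2$ outside $[-\pi\nu/M,\pi\nu/M]^d$. Let $1\leq\nu\leq\varepsilon M$, $\ell\geq1$ and $0\leq n\leq N-2\ell$. For $n+\ell<j\leq n+2\ell$, the part of $q^j$ with frequencies outside this cube has norm at most $(1+c_0\Delta t\,\nu^2)^{-\ell}\|q^n\|$. Apply Lemma \ref{lem:spectral} to the other part, use $\|q^{n+2\ell}\|\leq\|q^j\|$, and average over $j$. We get
\begin{equation}\label{eq:onestep}
\|q^{n+2\ell}\|\leq e^{C_1\nu}\Big((\ell\Delta t)^{-1/2}\Obs(q)+(1+c_0\Delta t\,\nu^2)^{-\ell}\|q^n\|\Big).
\end{equation}

Choose $K\geq1$ so large that $K':=c_0K-C_1\geq\max\{2C_1+4,\,2A/\varepsilon\}$. Let $\nu_j:=2^j\lceil64K/T\rceil$, and let $j_*$ be the last index with $\nu_{j_*}\leq\varepsilon M$. This index exists if $C_A$ is large, and $\nu_{j_*}>\varepsilon M/2$. For $0\leq j\leq j_*$ set
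\[
\ell_j:=\Big\lceil K\Big(\nu_j+\frac1{\nu_j\Delta t}\Big)\Big\rceil+\delta_{jj_*}\lfloor N/8\rfloor,\qquad n_0:=N,\qquad n_{j+1}:=n_j-2\ell_j .
\]
For large $C_A$ we have $2\sum_j\ell_j\leq8K\varepsilon M+N/8+N/4\leq N/2$. Thus $n_{j_*+1}\geq N_1$.

We have $\ell_j\Delta t\geq1/\nu_j$, and $(1+1/x)\log(1+c_0x)\geq c_0$ for all $x>0$. Taking $x=\Delta t\,\nu_j^2$, we deduce from \eqref{eq:onestep} that
\[
\|q^{n_j}\|\leq e^{(C_1+1)\nu_j}\Obs(q)+e^{-K'\nu_j}\|q^{n_{j+1}}\| .
\]
For $j=j_*$, the last term carries the additional factor $(1+c_0\Delta t\,\nu_{j_*}^2)^{-\lfloor N/8\rfloor}$. We now iterate from $j=0$ to $j=j_*$. The resulting coefficient of $\Obs(q)$ is at most
\[
e^{(C_1+1)\nu_0}+\sum_{j\geq1}e^{(C_1+1-K'/2)\nu_j}\leq C_Ae^{C_A/T}.
\]
The remainder has the stated form, with $c=c_0\varepsilon^2/4$.
\end{proof}

\subsection{Proofs of the controllability results}
\begin{proof}[Proof of Theorem \ref{thm:criterion}]
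Apply Proposition \ref{prop:separation} with $Y=\T^d$, and then Lemma \ref{lem:exact}. This gives $A\geq1$ such that
\begin{equation}\label{eq:exact}
\|q^N\|\leq\|q^{N_1}\|\leq e^{A(M+1/T)}\Obs(q)
\end{equation}
whenever $M$ and $N/M$ are large. If $M<C_A(1+1/T)$, this is already \eqref{eq:obs}. Otherwise, we insert \eqref{eq:exact} in the remainder of Lemma \ref{lem:relaxed}. The factors $e^{AM}$ and $e^{-AM}$ cancel, and \eqref{eq:obs} follows again.
\end{proof}

Theorem \ref{thm:main}(i) is now a consequence of Theorem \ref{thm:criterion} and Proposition \ref{prop:flat}.

\begin{proof}[Proof of Corollary \ref{cor:fem}]
The compact scheme has the symbol of Lemma \ref{lem:rational} with $\beta=1/12$, so Theorem \ref{thm:criterion} applies.

For the Galerkin scheme, the mass and stiffness matrices are, up to the factor $h^d$,
\[
\prod_j\Big(I+\frac{h^2}6D_j^2\Big)\qquad\text{and}\qquad-\sum_iD_i^2\prod_{j\neq i}\Big(I+\frac{h^2}6D_j^2\Big).
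\]
The nodal values of its adjoint state therefore solve \eqref{eq:adjoint} for the symbol with $\beta=1/6$. Hence \eqref{eq:obs} holds for a ball $\omega'\Subset\omega$. For $u\in\mathcal V_h$ and small $h$, the equivalence of norms on each cell gives $\|u\|_{L^2(\Omega)}\leq C\|u\|$ and $\|u\|_{\omega'}\leq C\|u\|_{L^2(\omega)}$. We conclude by duality in $\mathcal V_h$ with the $L^2(\Omega)$ inner product.
\end{proof}

\section{Concluding remarks and perspectives}\label{sec:concl}
For the heat equation in a cube, the need for a nonzero target in $\phi$-null controllability depends on the scheme. Raising the order to $2d$ removes it, and so does using multilinear elements with consistent mass. Constant anisotropic diffusion is also covered. Indeed, for the symbol $\sum_i\gamma_ip_m(\xi_i)$ with $\gamma_i>0$, the proof of Proposition \ref{prop:flat} gives $\sum_i\gamma_ik_i^2\geq(m+1)\gamma_jk_j^2$ whenever $|k_j|$ is maximal. So Theorem \ref{thm:criterion} applies as soon as $(m+1)\min_i\gamma_i>\sum_i\gamma_i$.

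Our arguments use the Fourier representation of the scheme. They do not cover the variable coefficients and bounded potentials allowed in \cite{BLR,P}, nonuniform meshes, or one-sided boundary closures. It would be interesting to know whether the threshold $m\geq d$ persists in those settings.

For $m\leq d-2$, we have not classified the meshes on which controllability fails. Theorem \ref{thm:border} suggests asking whether the only obstruction is a flat circle passing through a point of $\Lambda_M$.

\section{Proof of the positivity lemma}\label{sec:positivity}
We prove Lemma \ref{lem:positive}. The sequence associated with $(n,n')$ is the product of those associated with $(n,n+1),\dots,(n'-1,n')$. We may therefore assume $n'=n+1$. Denote the sequence by $(\lambda_l)$, and put
\[
L:=\lfloor m/n'\rfloor,\qquad a:=(m+1)/n>L .
\]
We shall write $\sum_l\lambda_le^{\ii l\theta}$ as a combination of $V_0,\dots,V_L$ with positive coefficients. To this end, define a meromorphic function $\Phi$ by
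\[
\Phi(x^2):=\frac{b_m(n'x)}{b_m(nx)\,b_L(x)}.
\]
Then $\Phi(0)=1$, and $\lambda_l=\Phi(l^2)b_L(l)$ for $|l|\leq L$.

\emph{Step 1: zeros and poles.} By \eqref{eq:b}, the positive zeros of $b_L$ are the integers greater than $L$, and each of them is a zero of $b_m(n'x)$. So the zeros of $\Phi$ are the points $(j/n')^2$ with $j>m$ and $n'\nmid j$. Its poles are the points $t_j:=(j/n)^2$ with $j>m$, and they are simple. The two lists are disjoint because $n$ and $n'$ are coprime. In particular, $\Phi$ is smooth on $(-\infty,a^2)$.

Each interval $(i/n,(i+1)/n)$ with $i\in\Z$ contains exactly one point $j/n'$ with $n'\nmid j$. This follows by periodicity from
\[
\frac in<\frac{i+1}{n+1}<\frac{i+1}n\qquad(0\leq i<n).
\]
Hence $(0,a)$ contains $m+1$ such points. Of these, $m-L$ have $j\leq m$. Thus $\Phi$ has $L+1$ distinct zeros in $(L^2,a^2)$.

\emph{Step 2: the derivative of order $L+1$.} Use \eqref{eq:b}, the product formula for the sine, and the addition formula for $\sin(\pi nx+\pi x)$. They give
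\[
\Phi(x^2)=\frac{\pi n}{n'}\,x\,(\cot\pi x+\cot\pi nx)\,Q(x^2),\qquad
Q(y):=\prod_{j=1}^L\Big(1-\frac y{j^2}\Big)\prod_{j=1}^m\frac{j^2-n^2y}{j^2-n'^2y}.
\]
On $[a^2,\infty)$ the function $Q$ has the sign $(-1)^L$, and the cotangents have positive residues. So all the residues $\rho_j$ of $\Phi$ at the points $t_j$ have the sign $(-1)^L$.

On the circles $|x|=(j+\frac12)/n$ the cotangents are bounded uniformly in $j$. Hence $\Phi(t)=O(|t|^{L+1/2})$ on the corresponding circles in $t=x^2$. The integrals of $\Phi(t)(t-y)^{-L-2}$ over these circles tend to zero, and the residue theorem gives
\[
\frac{\Phi^{(L+1)}(y)}{(L+1)!}=-\sum_{j>m}\frac{\rho_j}{(t_j-y)^{L+2}}\neq0\qquad\text{for all }y<a^2 .
\]

\emph{Step 3: signs of the lower derivatives.} Let $0\leq j\leq L$. By Step 1 and Rolle's theorem, $\Phi^{(j)}$ has $L+1-j$ distinct zeros in $(L^2,a^2)$. It has no other zero in $(-\infty,a^2)$, since otherwise $\Phi^{(L+1)}$ would vanish there. Let $y_j$ be the smallest zero of $\Phi^{(j)}$. The zeros of consecutive derivatives interlace, so $L^2<y_0<\dots<y_L$. For $y<y_j$, the identity
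\[
\Phi^{(j)}(y)=-\int_y^{y_j}\Phi^{(j+1)}(t)\,dt
\]
shows that $\Phi^{(j)}(y)$ and $\Phi^{(j+1)}(y)$ have opposite signs. Since $\Phi(0)=1$, we obtain
\begin{equation}\label{eq:signs}
(-1)^j\Phi^{(j)}>0\quad\text{on }[0,L^2],\qquad0\leq j\leq L .
\end{equation}

\emph{Step 4: Newton's formula.} Interpolate $\Phi$ at the nodes $L^2,(L-1)^2,\dots,0$, in this order. By \eqref{eq:signs}, the divided difference of order $j$ has the sign $(-1)^j$. Hence there are $c_j>0$ such that, for all integers $|l|\leq L$,
\[
\Phi(l^2)=\sum_{j=0}^Lc_j\prod_{r=L-j+1}^L\Big(1-\frac{l^2}{r^2}\Big).
\]
Multiplying by $b_L(l)$ and using \eqref{eq:b}, we find $\lambda_l=\sum_jc_jb_{L-j}(l)$. Both sides vanish for integers $|l|>L$. Therefore
\[
\sum_l\lambda_le^{\ii l\theta}=\sum_{j=0}^Lc_jV_{L-j}(\theta)\geq0,
\]
which proves Lemma \ref{lem:positive}.\qed

\section{Proof of the borderline case}\label{sec:border}
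We prove Theorem \ref{thm:border}. Let $d=m+1$ and $P=P_m$, and assume $d\nmid2M$.

\emph{Step 1: the flat circles.} By \eqref{eq:flat}, the direction of a flat circle can be taken to be $k\in\{\pm1\}^d$. For such $k$ and for $\eta\in\T^d$, put $z_i:=e^{\ii k_i\eta_i}$. By \eqref{eq:second}, the coefficient of $e^{\ii j\theta}$ in $P(\eta+\theta k)$ is
\begin{equation}\label{eq:coef}
2(-1)^jj^{-2}b_m(j)\,s_j,\qquad s_j:=\sum_{i=1}^dz_i^j,\qquad1\leq j\leq m .
\end{equation}
Suppose that $|s_j|\leq\tau\leq1$ for $1\leq j\leq m$. By Newton's identities, the coefficients of $z,\dots,z^{d-1}$ in $W(z):=\prod_i(z-z_i)$ are $O(\tau)$. Consequently,
\begin{equation}\label{eq:polygon}
|z_i^d-z_1^d|\leq C\tau,\qquad|W'(z_i)|\geq d-C\tau .
\end{equation}
For $\tau=0$, this says that the $z_i$ are the vertices of a regular $d$-gon. So there are finitely many flat circles.

Now let $\eta\in\Lambda_M$, so that the $z_i$ are $2M$-th roots of unity. If $\tau\leq c/M$ with $c$ small, then \eqref{eq:polygon} forces the $z_i$ to be distinct and the $z_i^d$ to be equal. The ratios $z_i/z_1$ are then all the $d$-th roots of unity, which contradicts $d\nmid2M$. Hence
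\begin{equation}\label{eq:lower}
\max_{1\leq j\leq m}|s_j|\geq c/M\qquad\text{for all }\eta\in\Lambda_M,\ k\in\{\pm1\}^d .
\end{equation}

\emph{Step 2: a neighborhood of a flat circle.} Fix a flat circle $\{\xi^0+\theta k\}$. The characters $\chi_i(\xi):=e^{\ii(k_i\xi_i-k_1\xi_1)}$ are constant on it. For $\delta\in(0,1)$, it is therefore contained in the open set
\[
U:=\{\xi\,;\,|\chi_i(\xi)-\chi_i(\xi^0)|<\delta\text{ for }2\leq i\leq d\}.
\]
Let $\eta\in U\cap\Lambda_M$ and $G\in\mathcal G_M$. We isolate $\eta$ in $U\cap\Lambda_M$ by three families of factors, all equal to $1$ at $\eta$.

First, each $\chi_i$ takes at most $\delta M$ values $z\neq\chi_i(\eta)$ on $U\cap\Lambda_M$. For each of them we use the factor $(\chi_i-z)/(\chi_i(\eta)-z)$, of type $(1,0,M)$. The product of these factors vanishes on $U\cap\Lambda_M$, except at the $2M$ points $\eta+\theta k$ with $\theta\in\frac\pi M\Z$.

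Second, for each of these $2M$ points $\xi$ with $|P(\xi)-P(\eta)|\geq M^{-2m-2}$, we use the factor $(t-G(\xi))/(G(\eta)-G(\xi))$. It has type $(0,1,CM^{2m+2})$.

Third, at most $2m$ points remain when $M$ is large. Otherwise, Lagrange interpolation at $2m+1$ of them would bound all the coefficients of $\theta\mapsto P(\eta+\theta k)-P(\eta)$ by $(2m+1)M^{-2}$. This would contradict \eqref{eq:coef} and \eqref{eq:lower}. For each remaining point $\xi\neq\eta$ we use the factor $\ell_{\eta,\xi}$ from \eqref{eq:linear}.

By Lemma \ref{lem:basic}(b), the set $U\cap\Lambda_M$ is $(d\delta M,2M,M^{CM})$-removable for large $M$.

\emph{Step 3: conclusion.} Choose $\delta$ so that $d\delta$ times the number of flat circles is at most $\varepsilon/2$. Apply Proposition \ref{prop:separation}, with $\varepsilon'=\varepsilon/2$, to the complement of the union of the sets $U$. By Lemma \ref{lem:basic}(a), $\Lambda_M$ is $(\varepsilon M,CM,M^{CM})$-removable for every $G\in\mathcal G_M$. Lemma \ref{lem:exact} then gives $C_2$ such that, for large $M$ and $N/M$,
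\begin{equation}\label{eq:exactlog}
\|q^{N_1}\|\leq M^{C_2M}e^{C_2/T}\Obs(q).
\end{equation}
We combine this with Lemma \ref{lem:relaxed} for $A=1$. Let $N\geq C_0M$, where $C_0\geq32C_2$ is large enough for both estimates. The function $N\mapsto N\log(1+cTM^2/N)$ is increasing. Hence, for $M$ large depending on $T$,
\[
\Big(1+\frac{cTM^2}N\Big)^{-N/16}\leq\Big(1+\frac{cTM}{C_0}\Big)^{-C_0M/16}\leq M^{-C_0M/32}\leq M^{-C_2M}.
\]
This compensates the growth in \eqref{eq:exactlog}, and \eqref{eq:obs} follows.\qed

\end{document}
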